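\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Col}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of No-Regret Learning in\\ Network Stochastic Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed stochastic mirror descent (D-SMD) lets two competing networks of agents play a zero-sum game using only local, noisy information. Huang, Lei and Hong bounded its regret with the help of an entrywise estimate for products of mixing matrices, whose own proof takes several lemmas. In this paper, we give a self-contained proof that does not need this estimate. We measure disagreement by the largest expected distance between the mean strategy of a group of agents and that of the other agents. This quantity contracts because of one inequality on the unit cube, which holds at the vertices by definition. We recover the regret bound for every horizon and every non-increasing step-size sequence, and reduce its network constant from cubic to quadratic in the number of agents. Logarithmic regret, convergence of the time averages and almost sure convergence follow from the same one-step inequality.
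\end{abstract}

\section{INTRODUCTION}
In a network zero-sum game \cite{gc,lou}, each of the two players is a team. An agent knows only its own share of the team's cost and talks only to its current neighbors. Huang, Lei and Hong \cite{hlh} studied such games with sampled subgradients. Their main result \cite[Theorem 2]{hlh} is an explicit bound on the regret of every agent under D-SMD, which is $O(\sqrt T)$ for suitable step-sizes.

If all agents of a team held the same strategy, this would be the textbook bound for mirror descent. The difficulty is to control their disagreement over directed, time-varying graphs and in an arbitrary norm. The existing argument does so indirectly. It rests on the decay of the variance of a scalar averaging process, converts this into a bound on each entry of a product of mixing matrices, and sums those bounds along expansions of the iterates and of their average. We instead use a measure of disagreement that contracts in every normed space, so that it applies to the random iterates themselves.

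\subsection{Contributions}
\begin{itemize}
\item {\it A short proof of the regret bound.} We prove \cite[Theorem 2]{hlh} from first principles. The new step is Lemma \ref{lem:cut}. It treats one cut of the network at a time, using only convexity. No variance identity, sorting of agents, Poincar\'e inequality or entrywise matrix estimate is needed.
\item {\it Smaller constants.} For $n$ agents, connectivity period $B$ and smallest weight $\eta$, our network constant is $Bn^2/\eta$. The one in \cite{hlh} is at least $4Bn^3/\eta$.
\item {\it One inequality for all guarantees.} The other three theorems on D-SMD in \cite{hlh} follow from the same one-step inequality, Lemma \ref{lem:step}. In the logarithmic bound we correct the dependence on the strong convexity modulus.
\end{itemize}
The theorems are proved in the appendix. Its three lemmas and the proof directly after them form the whole argument for the main theorem.

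\subsection{Related Work}
Two lines of work are relevant here.

{\bf Distributed mirror descent.} The closest papers are \cite{hlh} and its deterministic predecessor \cite{hlhsc}. Both quote the entrywise mixing estimate. For online optimization on a fixed graph, the analyses in \cite{sj,yps} use the second singular value of the mixing matrix in its place. That does not suffice here, since each individual graph may be disconnected. Our treatment of the optimization step is standard. Lemma \ref{lem:prox} is the usual prox inequality \cite{bt,njls}, the strongly convex telescoping is as in \cite{ss}, the auxiliary sequence in the proof of Theorem \ref{thm:gap} is from \cite{njls}, and the supermartingale in the proof of Theorem \ref{thm:as} is that of \cite{rs}. All four are also used in \cite{hlh}.

{\bf Averaging on time-varying graphs.} The entrywise estimate \cite{noot2} is derived from the variance analysis of Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite[Lemmas 1--5]{noot}. They express the loss of variance through $W^{\top}W$, bound the weight of cuts in that matrix, sort the agents, track the crossing times of all $n-1$ sorted cuts together, and prove a discrete Poincar\'e inequality. We keep their idea of waiting for the first edge across a cut. Following sets instead of variances goes back to Lov\'asz and Simonovits \cite{ls}; see also \cite{mp}. The weight $|S|(n-|S|)$ is familiar from the voter model \cite[Chapter 14]{af}, and \eqref{eq:cube} below can be read as an expectation over one voter step. Quadratic mixing bounds for random walks on dynamic regular graphs appear in \cite{sz}, and the general method of contracting seminorms is developed in \cite{dsbv}. We do not know an earlier statement of Lemma \ref{lem:cut}.

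\section{Preliminaries \& Problem Formulation}
{\bf Notations.} Each strategy space carries a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_S$ for the indicator row vector of $S\subset[n]$. For a tuple of vectors $z=(z_1,\dots,z_n)$ and a matrix $W=[w_{ij}]$, we put $(Wz)_i=\sum_jw_{ij}z_j$ and $z_S=|S|^{-1}\sum_{i\in S}z_i$.

\subsection{Two-Network Stochastic Zero-Sum Game}
For $l=1,2$, network $\Sigma_l$ has $n_l$ agents and a compact convex strategy set $X_l\subset\mathbb R^{m_l}$. Its agent $i$ has an expected cost $f_{l,i}(x_1,x_2)$ that is convex in $x_l$, and
\[
U=\frac1{n_1}\sum_{i=1}^{n_1}f_{1,i}=-\frac1{n_2}\sum_{j=1}^{n_2}f_{2,j}.
\]
Thus $U$ is convex-concave; $\Sigma_1$ minimizes it and $\Sigma_2$ maximizes it. A Nash equilibrium (NE) is a saddle point of $U$. For continuous $U$, one exists by the minimax theorem.

Communication within $\Sigma_l$ is described by deterministic doubly stochastic matrices $W_l(t)=[w_{l,ij}(t)]$. Their diagonals are positive, and their nonzero entries are at least $\eta\in(0,1)$. The edges $\{(j,i):w_{l,ij}(t)>0\}$, collected over any $B_l$ consecutive times, form a strongly connected digraph.

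\subsection{No-Regret Learning}
Let $x_{l,i}(t)\in X_l$ be the strategy of agent $i$ of $\Sigma_l$ at time $t$. By a {\it mixture of $\Sigma_l$ at time $t$} we mean a convex combination of $x_{l,1}(t),\dots,x_{l,n_l}(t)$ with deterministic weights. Agent $i$ of $\Sigma_l$ observes a mixture $u_{3-l,i}(t)$ of the opposing network.

\begin{Def}[\cite{hlh}]
Agent $i$ of $\Sigma_1$ has pseudo regret
\[
\bar R_1^{(i)}(T)=\max_{y\in X_1}\E\sum_{t=1}^T\big[U(x_{1,i}(t),u_{2,i}(t))-U(y,u_{2,i}(t))\big].
\]
\end{Def}

\section{The D-SMD Algorithm}
Let $\psi_l$ be differentiable and $1$-strongly convex on $X_l$. Its Bregman divergence and prox-mapping are
\begin{align*}
D_l(y,v)&=\psi_l(y)-\psi_l(v)-\langle\nabla\psi_l(v),y-v\rangle\ \ge\ \tfrac12\|y-v\|^2,\\
P^l_v(-q)&=\arg\min_{x\in X_l}\{\langle q,x-v\rangle+D_l(x,v)\}.
\end{align*}
Given initial points $x_{l,i}(0)\in X_l$ and non-increasing step-sizes $\alpha(t)\ge0$, D-SMD iterates
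\[
v_{l,i}(t)=\sum_{j=1}^{n_l}w_{l,ij}(t)x_{l,j}(t),\qquad
x_{l,i}(t+1)=P^l_{v_{l,i}(t)}\big(-\alpha(t)\hat g_{l,i}(t)\big),
\]
where $\hat g_{l,i}(t)$ is a sampled subgradient. Let $\F_t$ be generated by the samples drawn before time $t$. We work under the assumptions of \cite{hlh}.

\begin{assumption}\label{a1}
Every cost satisfies $|f_{l,i}(x_1,x_2)-f_{l,i}(x_1',x_2')|\le L(\|x_1-x_1'\|+\|x_2-x_2'\|)$.
\end{assumption}
\begin{assumption}\label{a2}
The mean $g_{l,i}(t)=\E[\hat g_{l,i}(t)\mid\F_t]$ is a subgradient of $f_{l,i}$ in $x_l$ at the point $x_l=v_{l,i}(t)$, $x_{3-l}=u_{3-l,i}(t)$. Moreover, $\|g_{l,i}(t)\|_*\le L$ and $\E[\|g_{l,i}(t)-\hat g_{l,i}(t)\|_*^2\mid\F_t]\le\nu_l^2$.
\end{assumption}
\begin{assumption}\label{a3}
$D_l(y,v)$ is convex in $v$.
\end{assumption}

\begin{remark}
We have made two conventions of \cite{hlh} explicit. Positive diagonals are a hypothesis of the mixing estimate quoted there, which fails for permutation matrices. The bound $\|g_{l,i}(t)\|_*\le L$ is used there as a consequence of Assumption \ref{a1}. It is automatic in the interior of $X_l$, and on the boundary it excludes adding a large normal vector to the subgradient.
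\end{remark}

We use the constants
\[
G_l=L+\nu_l,\quad \Lambda_l=\max_i\|x_{l,i}(0)\|,\quad R_l^2=\sup_{X_l\times X_l}D_l,\quad
\rho_l=1-\frac{2\eta}{n_l^2},\quad K_l=\frac{B_ln_l^2}{\eta}.
\]
By Minkowski's inequality, $\E\|\hat g_{l,i}(t)\|_*^2\le G_l^2$. The disagreement in $\Sigma_l$ will be bounded by
\begin{equation}\label{eq:h}
h_l(t)=2\Lambda_l\rho_l^{\lfloor t/B_l\rfloor}+2G_l\sum_{s=1}^t\rho_l^{\lfloor (t-s)/B_l\rfloor}\alpha(s-1)
\end{equation}
if $n_l\ge2$. If $n_l=1$, we set $h_l(t)=0$.

\section{Guarantees on Regret}
\subsection{Convex-Concave Case}
The following is the main theorem. Inequality \eqref{eq:old} is exactly the bound of \cite[Theorem 2]{hlh}.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\alpha(T)>0$. Then for every $i\in[n_1]$,
\begin{equation}\label{eq:new}
\bar R_1^{(i)}(T)\le\frac{R_1^2}{\alpha(T)}+\sum_{t=1}^T\varepsilon(t),\qquad
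\varepsilon(t):=\tfrac12G_1^2\alpha(t)+2Lh_1(t)+4Lh_2(t).
\end{equation}
In particular, with $\beta_l=1-\eta/(4n_l^2)$, $\Gamma_l=\beta_l^{-2}$ and $\theta_l=\beta_l^{1/B_l}$,
\begin{align}
\bar R_1^{(i)}(T)\le\frac{R_1^2}{\alpha(T)}+\sum_{t=1}^T\sum_{l=1}^2\Big[&(L+\nu_l)(9L+\nu_l)\alpha(t-1)+4Ln_l\Gamma_l\theta_l^{t-1}\Lambda_l\notag\\
&+4Ln_l\Gamma_l(L+\nu_l)\sum_{s=1}^{t-1}\theta_l^{t-1-s}\alpha(s-1)\Big].\label{eq:old}
\end{align}
\end{thm}

To read off rates, note that $\sum_{r\ge0}2\rho_l^{\lfloor r/B_l\rfloor}=K_l$. Since $\alpha$ is non-increasing, \eqref{eq:h} gives
\begin{equation}\label{eq:sums}
\sum_{t=1}^T\varepsilon(t)\le C_0+C_1\sum_{t=0}^{T-1}\alpha(t),\qquad
\sum_{t=0}^{T-1}\alpha(t)h_l(t)\le K_l\Big(\Lambda_l\alpha(0)+G_l\sum_{t=0}^{T-1}\alpha^2(t)\Big),
\end{equation}
where $C_0=2LK_1\Lambda_1+4LK_2\Lambda_2$ and $C_1=\frac12G_1^2+2LK_1G_1+4LK_2G_2$. In \cite{hlh}, the role of $K_l$ is played by $n_l\Gamma_l/(1-\theta_l)$. From $1-\theta_l\le-\log\theta_l\le(1-\beta_l)/(\beta_lB_l)$ we get
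\begin{equation}\label{eq:compare}
\frac{n_l\Gamma_l}{1-\theta_l}\ge4n_lK_l ,
\end{equation}
so \eqref{eq:new} saves a factor $n_l$ in this constant.

\begin{Col}
Let Assumptions \ref{a1}--\ref{a3} hold and let $0\le\kappa<\frac12$. If $\alpha(0)=1$ and $\alpha(t)=t^{-1/2-\kappa}$ for $t\ge1$, then $\bar R_1^{(i)}(T)\le O(T^{1/2+\kappa})$.
\end{Col}
\begin{proof}
Use $1/\alpha(T)=T^{1/2+\kappa}$ and $\sum_{t<T}\alpha(t)=O(T^{1/2-\kappa})$ in \eqref{eq:new} and \eqref{eq:sums}.
\end{proof}

\subsection{Strongly Convex-Strongly Concave Case}
Curvature relative to the regularizer removes the term $R_1^2/\alpha(T)$.

\begin{Def}[\cite{ss}]
A function $f$ on $X_1$ is $\mu$-strongly convex with respect to $\psi_1$ if $f(y)\ge f(v)+\langle g,y-v\rangle+\mu D_1(y,v)$ whenever $y,v\in X_1$ and $g\in\partial f(v)$.
\end{Def}

\begin{thm}\label{thm:log}
Let Assumptions \ref{a1}--\ref{a3} hold, and let every $f_{1,i}(\cdot,x_2)$ be $\mu$-strongly convex with respect to $\psi_1$, where $\mu>0$. If $\alpha(t)=1/(\mu(t+1))$, then
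\[
\bar R_1^{(i)}(T)\le C_0+\frac{8L^2+C_1(1+\log T)}{\mu}.
\]
\end{thm}

For $\mu=1$ this implies the bound of \cite[Theorem 3]{hlh}, by \eqref{eq:compare} and $8L^2+G_1^2/2\le G_1(9L+\nu_1)$. The bound printed there has no factor $1/\mu$ on its logarithmic term, and cannot hold for all $\mu$. Indeed, multiplying all costs and samples by a small $c>0$ leaves the iterates unchanged and multiplies the regret by $c$. When $\Lambda_1=\Lambda_2=0$, it multiplies the printed bound by $c^2$.

\section{Guarantees on Convergence}
\subsection{Convex-Concave Case}
Put $A(T)=\sum_{t<T}\alpha(t)$ and $\hat x_{l,i}(T)=A(T)^{-1}\sum_{t<T}\alpha(t)x_{l,i}(t)$, where the sums start at $t=0$. The gap of a profile $(a,b)$ is $\delta(a,b)=\max_{y_2\in X_2}U(a,y_2)-\min_{y_1\in X_1}U(y_1,b)$.

\begin{thm}\label{thm:gap}
Let Assumptions \ref{a1}--\ref{a3} hold and let $A(T)>0$. Then for all $i\in[n_1]$ and $j\in[n_2]$,
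\[
\E\,\delta(\hat x_{1,i}(T),\hat x_{2,j}(T))\le\frac{M_1+M_2\sum_{t<T}\alpha^2(t)}{A(T)},
\]
where $M_1=\sum_{l}(2R_l^2+6LK_l\Lambda_l\alpha(0))$ and $M_2=\sum_{l}(6LK_lG_l+\frac12G_l^2+\frac12\nu_l^2)$.
\end{thm}
By \eqref{eq:compare}, both constants are at most those of \cite[Theorem 4]{hlh}.

\subsection{Strictly Convex-Strictly Concave Case}
\begin{thm}\label{thm:as}
Let Assumptions \ref{a1}--\ref{a3} hold, and suppose that $D_l(y,v)\to0$ as $v\to y$. Let $U$ be strictly convex-strictly concave, with NE $(x_1^*,x_2^*)$. If $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$, then almost surely $x_{l,i}(t)\to x_l^*$ for all $l$ and $i$.
\end{thm}
This is \cite[Theorem 5]{hlh}. The condition on $D_l$ is Bregman reciprocity, and it holds whenever $\nabla\psi_l$ is continuous. It is printed in \cite{hlh} with the arguments exchanged, but is used there in the form above.

\section{Conclusion and Future Work}
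Comparing the two sides of each cut gives a measure of disagreement that contracts in any norm. With it, the guarantees for D-SMD reduce to the centralized mirror descent calculation. The order $Bn^2/\eta$ is optimal for averaging \cite[Proposition 2]{noot}. We have not shown that the resulting dependence of the regret on the network is optimal, and leave this as a question.

\section*{Appendix}
In the first two lemmas we fix a network and drop the index $l$.

\begin{lem}\label{lem:cut}
Let $n\ge2$. On $n$-tuples of vectors of any normed space, define the seminorm
\[
N(z)=\max_{\emptyset\ne S\subsetneq[n]}\|z_S-z_{S^c}\|.
\]
If $Q$ is a product of $r\ge0$ consecutive matrices $W(t)$, then $N(Qz)\le\rho^{\lfloor r/B\rfloor}N(z)$.
\end{lem}
\begin{proof}
For every $p\in[0,1]^n$,
\begin{equation}\label{eq:cube}
\Big\|\sum_{i\ne j}p_i(1-p_j)(z_i-z_j)\Big\|\le N(z)\sum_{i\ne j}p_i(1-p_j).
\end{equation}
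Indeed, the left side minus the right side is convex in each coordinate of $p$ separately, so it is largest at a vertex $p=\mathbf 1_S$. There \eqref{eq:cube} holds by the definition of $N$, both sides being zero if $S=\emptyset$ or $S=[n]$.

Fix $S$ with $0<k=|S|<n$, and take $p=\mathbf 1_SQ$. As $Q$ is doubly stochastic, $p$ lies in $[0,1]^n$, its coordinates sum to $k$, and $(1-p_j)_j=\mathbf 1_{S^c}Q$. The sum on the left of \eqref{eq:cube} is unchanged if we include $i=j$, so it equals $k(n-k)[(Qz)_S-(Qz)_{S^c}]$. The sum on the right equals $k(n-k)-\sigma(p)$, where $\sigma(p)=\sum_ip_i(1-p_i)\ge0$. Since $k(n-k)\le n^2/4$,
\[
\|(Qz)_S-(Qz)_{S^c}\|\le\big(1-4\sigma(p)/n^2\big)N(z).
\]
Thus mixing never increases $N$, and it suffices to show that $\sigma(p)\ge\eta/2$ when $r=B$.

Multiply $\mathbf 1_S$ by the factors of $Q$ from left to right. A factor with $w_{ij}=0$ for all $i\in S$, $j\notin S$ fixes $\mathbf 1_S$, because the result lies in $[0,1]^n$, vanishes outside $S$ and sums to $k$. By connectivity, some factor has $w_{ij}>0$ with $i\in S$, $j\notin S$. After the first such factor, coordinate $j$ lies in $[w_{ij},1-w_{jj}]\subset[\eta,1-\eta]$, so $\sigma\ge\eta/2$. The later factors are doubly stochastic, so they cannot decrease $\sigma$, by Jensen's inequality for the concave function $x(1-x)$.
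\end{proof}

\begin{lem}\label{lem:prox}
Let $x^+=P_v(-q)$. Then $\|x^+-v\|\le\|q\|_*$, and for all $y\in X$,
\[
\langle q,v-y\rangle\le D(y,v)-D(y,x^+)+\tfrac12\|q\|_*^2 .
\]
\end{lem}
\begin{proof}
Optimality of $x^+$ gives
\[
\langle q,x^+-y\rangle\le\langle\nabla\psi(x^+)-\nabla\psi(v),y-x^+\rangle=D(y,v)-D(y,x^+)-D(x^+,v).
\]
Taking $y=v$ yields $\|x^+-v\|^2\le\langle q,v-x^+\rangle$, hence the first claim. Adding $\langle q,v-x^+\rangle\le\frac12\|q\|_*^2+D(x^+,v)$ to the display yields the second.
\end{proof}

For $y\in X_l$, define the potential and the noise term
\[
V_l(t,y)=\frac1{n_l}\sum_kD_l(y,v_{l,k}(t)),\qquad
\zeta_l(t,y)=\frac1{n_l}\sum_k\langle g_{l,k}(t)-\hat g_{l,k}(t),v_{l,k}(t)-y\rangle .
\]
Then $0\le V_l\le R_l^2$, and $\E[\zeta_l(t,y)\mid\F_t]=0$ whenever $y$ is $\F_t$-measurable.

\begin{lem}\label{lem:step}
Let Assumptions \ref{a1}--\ref{a3} hold, and let every $f_{1,k}(\cdot,x_2)$ be $\mu$-strongly convex with respect to $\psi_1$, where $\mu=0$ is allowed. Let $a$ and $b$ be mixtures of $\Sigma_1$ and $\Sigma_2$ at time $t$. Then there is a random variable $e(t)\ge0$ with $\E\,e(t)\le\varepsilon(t)$ such that, for all $y\in X_1$,
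\begin{equation}\label{eq:step}
\alpha(t)[U(a,b)-U(y,b)]\le(1-\mu\alpha(t))V_1(t,y)-V_1(t+1,y)+\alpha(t)[\zeta_1(t,y)+e(t)].
\end{equation}
\end{lem}
\begin{proof}
We first show that any two mixtures $c,c'$ of $\Sigma_l$ at time $t$ satisfy
\begin{equation}\label{eq:mix}
\E\|c-c'\|\le2h_l(t).
\end{equation}
This is trivial if $n_l=1$. Otherwise drop $l$, and use Lemma \ref{lem:cut} in the space of integrable random vectors with the norm $\E\|\cdot\|$. Write $x(s)=W(s-1)x(s-1)+d(s)$. Lemma \ref{lem:prox} gives $\E\|d_k(s)\|\le G\alpha(s-1)$ for all $k$, so $N(d(s))\le2G\alpha(s-1)$. Likewise $N(x(0))\le2\Lambda$. The tuple $x(t)$ is the sum of $x(0)$ mixed $t$ times and of each $d(s)$, $1\le s\le t$, mixed $t-s$ times. Hence $N(x(t))\le h(t)$. Since $z_k-z_{[n]}=(1-\frac1n)(z_{\{k\}}-z_{\{k\}^c})$, every agent, and so every mixture, is within expected distance $h(t)$ of the mean. This proves \eqref{eq:mix}.

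Now abbreviate $\alpha(t)$, $v_{1,k}(t)$, $u_{2,k}(t)$, $g_{1,k}(t)$, $\hat g_{1,k}(t)$ to $\alpha,v_k,u_k,g_k,\hat g_k$, and put $\lambda_k=L\|a-v_k\|+2L\|b-u_k\|$. Assumption \ref{a1} and convexity give
\[
f_{1,k}(a,b)-f_{1,k}(y,b)\le f_{1,k}(v_k,u_k)-f_{1,k}(y,u_k)+\lambda_k
\le\langle g_k,v_k-y\rangle-\mu D_1(y,v_k)+\lambda_k ,
\]
while Lemma \ref{lem:prox} gives
\[
\alpha\langle\hat g_k,v_k-y\rangle\le D_1(y,v_k)-D_1(y,x_{1,k}(t+1))+\tfrac12\alpha^2\|\hat g_k\|_*^2 .
\]
Multiply the first inequality by $\alpha$, add the second, and average over $k$. By Assumption \ref{a3} and double stochasticity, the average of $D_1(y,x_{1,k}(t+1))$ is at least $V_1(t+1,y)$. We obtain \eqref{eq:step} with $e(t)=\frac1{n_1}\sum_k(\lambda_k+\frac12\alpha\|\hat g_k\|_*^2)$, and \eqref{eq:mix} shows that $\E\,e(t)\le\varepsilon(t)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}.}
Fix $y\in X_1$, and use \eqref{eq:step} with $\mu=0$, $a=x_{1,i}(t)$ and $b=u_{2,i}(t)$. Divide by $\alpha(t)$, sum over $1\le t\le T$, and take expectations. The noise terms vanish, and
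\[
\sum_{t=1}^T\frac{V_1(t,y)-V_1(t+1,y)}{\alpha(t)}
\le\frac{R_1^2}{\alpha(1)}+\sum_{t=2}^TR_1^2\Big(\frac1{\alpha(t)}-\frac1{\alpha(t-1)}\Big)=\frac{R_1^2}{\alpha(T)} .
\]
This proves \eqref{eq:new}. If $n_l\ge2$, then $0<\rho_l\le\beta_l$, so $2\rho_l^{\lfloor r/B_l\rfloor}\le n_l\beta_l^{r/B_l-1}\le n_l\Gamma_l\theta_l^{r-1}$. Applying this to every term of \eqref{eq:h} except the one with $s=t$ gives
\[
h_l(t)\le n_l\Gamma_l\theta_l^{t-1}\Lambda_l+2G_l\alpha(t-1)+n_l\Gamma_lG_l\sum_{s=1}^{t-1}\theta_l^{t-1-s}\alpha(s-1),
\]
which also holds if $n_l=1$. Since $\varepsilon(t)\le\sum_l[G_l^2\alpha(t-1)+4Lh_l(t)]$ and $G_l^2+8LG_l=(L+\nu_l)(9L+\nu_l)$, the bound \eqref{eq:old} follows. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:log}.}
Repeat the summation above with the given $\mu$. The potential terms now add up to
\[
\sum_{t=1}^T\big[\mu tV_1(t,y)-\mu(t+1)V_1(t+1,y)\big]\le\mu V_1(1,y).
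\]
For $v=v_{1,k}(1)$, strong convexity and Assumptions \ref{a1}--\ref{a2} give $\frac\mu2\|y-v\|^2\le\mu D_1(y,v)\le2L\|y-v\|$. Hence $\|y-v\|\le4L/\mu$, and $\mu V_1(1,y)\le8L^2/\mu$. Conclude by \eqref{eq:sums} and $\sum_{t<T}\alpha(t)\le(1+\log T)/\mu$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:gap}.}
Lemma \ref{lem:step} also holds with the networks exchanged and $U$ replaced by $-U$. Add the two versions, with $\mu=0$ and the same $a,b$. The terms $U(a,b)$ cancel, and for all $y_1,y_2$ we get
\begin{equation}\label{eq:both}
\alpha(t)[U(a,y_2)-U(y_1,b)]\le\sum_{l=1}^2\big[V_l(t,y_l)-V_l(t+1,y_l)+\alpha(t)\zeta_l(t,y_l)\big]+Z(t).
\end{equation}
Here $Z(t)\ge0$ does not depend on $y_1,y_2$, and $\E Z(t)\le\sum_l[\frac12G_l^2\alpha^2(t)+6L\alpha(t)h_l(t)]$. Take $a=x_{1,i}(t)$ and $b=x_{2,j}(t)$, sum over $t<T$, and apply Jensen's inequality to $U$:
\begin{equation}\label{eq:gap}
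A(T)\,\delta(\hat x_{1,i}(T),\hat x_{2,j}(T))\le\sum_{l=1}^2\Big[R_l^2+\max_{y\in X_l}\sum_{t<T}\alpha(t)\zeta_l(t,y)\Big]+\sum_{t<T}Z(t).
\end{equation}
To bound the maximum, let $q(t)=\frac1{n_l}\sum_k(g_{l,k}(t)-\hat g_{l,k}(t))$, so that $\E\|q(t)\|_*^2\le\nu_l^2$. Following \cite{njls}, fix $\tilde y(0)\in X_l$ and set $\tilde y(t+1)=P^l_{\tilde y(t)}(-\alpha(t)q(t))$. Then
\[
\zeta_l(t,y)=\zeta_l(t,\tilde y(t))+\langle q(t),\tilde y(t)-y\rangle .
\]
The first term has mean zero, since $\tilde y(t)$ is $\F_t$-measurable. By Lemma \ref{lem:prox}, the $\alpha$-weighted sum of the second terms is at most $R_l^2+\frac12\sum_{t<T}\alpha^2(t)\|q(t)\|_*^2$ for every $y$. So the maximum in \eqref{eq:gap} has expectation at most $R_l^2+\frac12\nu_l^2\sum_{t<T}\alpha^2(t)$. Bounding $\sum_{t<T}\E Z(t)$ by \eqref{eq:sums} finishes the proof. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:as}.}
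The function $\varphi(a,b)=U(a,x_2^*)-U(x_1^*,b)$ is continuous and nonnegative. By strictness, it vanishes only at $(x_1^*,x_2^*)$. Put
\[
Y(t)=\sum_{l=1}^2V_l(t,x_l^*),\qquad \gamma(t)=\frac1{n_1n_2}\sum_{i,j}\varphi(v_{1,i}(t),v_{2,j}(t)).
\]
Use \eqref{eq:both} with $y_l=x_l^*$, $a=v_{1,i}(t)$ and $b=v_{2,j}(t)$, and average over $i,j$. Writing $\bar Z(t)$ for the averaged error term, we see that
\[
Y(t)+\sum_{s<t}\alpha(s)\gamma(s)-\sum_{s<t}\bar Z(s)
\]
is a supermartingale. It is bounded below by $-\sum_{s\ge0}\bar Z(s)$, which is integrable by \eqref{eq:sums}. It therefore converges almost surely, by Doob's theorem. As $Y$ and $\gamma$ are nonnegative, almost surely $\sum_t\alpha(t)\gamma(t)<\infty$ and $Y(t)$ converges.

Since $\sum_t\alpha(t)=\infty$, we have $\gamma(t)\to0$ along a (random) subsequence. Along it, every $v_{l,i}(t)$ tends to $x_l^*$ by compactness, so $Y(t)\to0$ by reciprocity. Thus $Y(t)\to0$ along the whole sequence, and $v_{l,i}(t)\to x_l^*$. Finally, Lemma \ref{lem:prox} gives $\E\sum_t\|x_{l,i}(t+1)-v_{l,i}(t)\|^2\le G_l^2\sum_t\alpha^2(t)<\infty$. Hence $x_{l,i}(t)\to x_l^*$ almost surely. \qed

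\end{document}
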